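# An intrinsic norm and norm-free Newton-type methods for unconstrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(\varepsilon^{-3/2})$ complexity bound of cubic regularization is tied to the norm used by the method, and it deteriorates polynomially when that norm is badly chosen. We study nonconvex functions of $n$ variables that are bounded below and have a globally Lipschitz Hessian. We prove that each such function has a single norm that is, up to logarithmic factors, as good as every other. We then give a method that is not told any suitable norm and returns one point that is approximately stationary in all norms simultaneously. Its gradient bound exceeds the known-norm bound by $O(\sqrt n\,\log^{1/3}\Lambda)$, and it needs an additional number of evaluations that is polynomial in $n$ and $\log\Lambda$. Here $\Lambda$ is a given crude bound on the scales of the problem and of the competing norms. This method requires Lipschitz third derivatives, whose constant enters only through $\log\Lambda$, and its subproblems are not known to be solvable in polynomial time. When the unknown norm is a diagonal scaling of the Euclidean norm, we obtain the same guarantee without third derivatives and with one factorization per iteration. Finally, we show that deterministic methods cannot avoid a dependence on $n$.

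**Key words.** Smooth unconstrained minimization, Newton-type methods, regularization, scaling, affine invariance, worst-case complexity.

**AMS subject classifications.** 90C30, 65K05, 49M37, 90C60, 68Q25.

## 1. Introduction

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in\mathbb R^n,$$

where $f$ is bounded below and possibly nonconvex, and its Hessian is Lipschitz-continuous on $\mathbb R^n$. These hypotheses are in force throughout. We write $g=\nabla f$, $H=\nabla^2f$, and $\Delta=f(x^0)-\inf f$, where $x^0$ is the initial point.

Newton's step does not depend on the choice of linear coordinates. Regularization and trust regions give up this property, because they measure the step in a norm. We say that $L>0$ is a *Lipschitz constant for the norm* $\|\cdot\|$ if

$$|u^T(H(y)-H(x))v|\le L\,\|u\|\,\|v\|\,\|y-x\|\quad\text{for all }x,y,u,v.\tag{1}$$

Given $\delta>0$, cubic regularization in a Euclidean norm [4, 20] uses $O(1+\Delta/\delta)$ evaluations to find a point $\bar x$ such that

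$$\|g(\bar x)\|_*\le\theta L^{1/3}\delta^{2/3}\quad\text{and}\quad s^TH(\bar x)s\ge-\theta^2L^{2/3}\delta^{1/3}\|s\|^2\ \text{ for all }s,\tag{2}$$

with $\theta=O(1)$. In general, (2) means that gradient accuracy $\varepsilon$ costs $O(\theta^{3/2}\sqrt L\,\Delta\,\varepsilon^{-3/2})$ steps. With $\theta=O(1)$, this is optimal in high dimension [3]. Other norms can be used when they are given [12], and the constant $L$ need not be known [4, 9]. The norm itself, however, must be supplied. If the appropriate norm is $\|Ws\|_2$, where $W$ is unknown and has condition number $\kappa$, the bound for the standard norm only yields $\theta=O(\kappa)$.

Several methods derive a norm from a factorization of the Hessian [2, 11, 17]. Our starting point is the method of Birgin and Martínez [2]. It computes one Mixed Factorization $H=MDM^T$ per iteration, with $M$ nonsingular and $D$ diagonal, and regularizes with $\|M^Ts\|_3^3$. Its authors observe that the resulting steps tend to be insensitive to the scaling of the variables. Their analysis assumes that $M$ and $M^{-1}$ are bounded, and the constants are polynomial in that bound. This leaves two questions open. Does a nonconvex function have a best norm? Can a method that is not told this norm perform nearly as well as one that is?

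Much is known in the convex case. Affine-invariant bounds have been obtained from the geometry of the feasible set [5, 8] and from a positive definite Hessian [13]. Gradient methods can compete with the best preconditioner [10, 16], with a loss of order $\sqrt n$ in the multidimensional backtracking of [16]. We know of no corresponding result for the nonconvex $\varepsilon^{-3/2}$ bound.

The difficulty is visible in the function $x_1x_2x_3$. It satisfies (1) with $L=O(1)$ for every diagonal scaling of determinant one, and no single norm is competitive with all of them. Moreover, a rejected step does not reveal which variable is to blame. We show that boundedness below excludes the first phenomenon, and that the proof of this fact resolves the second.

Our results involve a given number $\Lambda\ge n$ that crudely bounds the data in the original coordinates (Assumption A1). We call a pair $(\|\cdot\|,L)$ *admissible* if it satisfies (1) and

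$$L\|s\|^3\ge\delta\,\|s\|_2^3/\Lambda^3\quad\text{for all }s.\tag{3}$$

Every pair that satisfies (1) is admissible when $\Lambda$ is large enough, and only $\log\Lambda$ enters the bounds. We prove the following.

- **(a)** There is a norm, determined by $f$ up to a truncation, in which a Newton-type method finds one point satisfying (2) for *all* admissible pairs with $\theta=O(\log^{1/3}\Lambda)$. It uses at most $\Delta/\delta+2$ evaluations (Theorems 2.1 and 4.1).
- **(b)** A method that is not told this norm achieves the same with $\theta=O(\sqrt n\log^{1/3}\Lambda)$ and $\Delta/\delta+O(n^3(n+\log\Lambda)\log\Lambda)$ evaluations (Theorem 4.3). Here the third derivative must be Lipschitz with constant at most $\Lambda\delta$, and nonconvex subproblems are solved globally.
- **(c)** For diagonal scalings of the Euclidean norm, the same $\theta$ is achieved with $\Delta/\delta+O(n\log^2\Lambda)$ evaluations and one Mixed Factorization per iteration (Theorem 4.2). Neither third derivatives nor bounds on the factors are needed.
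- **(d)** A deterministic method that is not told the norm may need $\lfloor n/2\rfloor$ evaluations even when $\sqrt L\,\Delta\,\varepsilon^{-3/2}=O(1)$ (Theorem 5.1).

Thus (b) and (c) replace the factor $\kappa^{3/2}$ in front of $\varepsilon^{-3/2}$ by $n^{3/4}\sqrt{\log\Lambda}$, where $\Lambda$ is polynomial in $\kappa$ and the other data.

The paper is organized as follows. Section 2 constructs the intrinsic norm. Section 3 presents the algorithm and solves its subproblem. Section 4 contains the complexity analysis. Section 5 gives examples that limit possible improvements, and Section 6 states conclusions.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the operator norms it induces, and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. Logarithms are in base 2. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. An *evaluation* computes $f$, $g$, and $H$ at one point. Arithmetic is exact.

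## 2. Directional constants and the intrinsic norm

For $a\in\mathbb R^n$, define the directional Lipschitz constant

$$\varphi(a)=\sup_{y\in\mathbb R^n,\ t\ne0}\frac{|a^T(H(y+ta)-H(y))a|}{|t|}.$$

The function $\varphi$ is even, lower semicontinuous, and positively homogeneous of degree three. If (1) holds, then $\varphi(a)\le L\|a\|^3$. The third difference

$$\Theta(y,b)=f(y+3b)-3f(y+2b)+3f(y+b)-f(y)$$

is a triple integral of the third derivative along a line, so

$$|\Theta(y,ra)|\le\varphi(a)\,r^3\quad\text{for all }r>0.\tag{4}$$

The set

$$K_f=\operatorname{conv}\{a:\varphi(a)\le1\}$$

is defined without coordinates. It contains the ball $\{a:L\|a\|^3\le1\}$ of every pair that satisfies (1). We call its gauge the *intrinsic norm*. (It is a seminorm if $K_f$ is unbounded, and we will truncate it.) The purpose of this section is to show that taking the convex hull costs only a logarithmic factor in smoothness.

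This requires a bound on mixed third derivatives in terms of pure ones. For second derivatives of convex functions, such a bound follows from positive semidefiniteness [19]. In general, uniform bounds of this type fail [6]. We compare differences at consecutive dyadic scales, as in the classical proof of Marchaud's inequality [7], and we control the largest scale by means of $\inf f$.

Fix $y,a_1,a_2,a_3\in\mathbb R^n$ and let $F(t)=f(y+t_1a_1+t_2a_2+t_3a_3)$. For $r>0$, let

$$\sum_{\alpha\in\{0,1,2\}^3}c_\alpha(r)\,t^\alpha$$

be the polynomial that interpolates $F$ on $\{-r,0,r\}^3$, and write $|\alpha|=\alpha_1+\alpha_2+\alpha_3$. The functional $c_\alpha(r)$ is the tensor product of the univariate functionals $A_r^{\alpha_i}$, where

$$A^0_r\omega=\omega(0),\qquad A^1_r\omega=\frac{\omega(r)-\omega(-r)}{2r},\qquad A^2_r\omega=\frac{\omega(r)-2\omega(0)+\omega(-r)}{2r^2}.$$

The moduli of the weights of $A_r^j$ add up to at most $2r^{-j}$.

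Let $c^0_\alpha$ be the coefficients of the second-order Taylor polynomial of $F$ at the origin, so that $c_\alpha^0=0$ for $|\alpha|\ge3$. Let $L_E$ be a Lipschitz constant for the Euclidean norm, and let $\bar a=\max_i|a_i|$. Interpolation reproduces the Taylor polynomial, and the remainder is at most $L_E(3r\bar a)^3/6$ on the grid. Hence

$$|c_\alpha(r)-c^0_\alpha|\le36L_E\,\bar a^3\,r^{3-|\alpha|}.\tag{5}$$

Given $\tau>0$, we call the scale $r$ *regular* if every third difference of $F$ formed from four consecutive points of the grid $r\{-2,\dots,2\}^3$, parallel to an axis, has modulus at most $\tau r^3$. Regularity can be tested with 125 function values. By (4), all scales are regular if $\varphi(a_i)\le\tau$ for $i=1,2,3$.

**Lemma 2.1.** *If the scale $r$ is regular, then*

$$|c_\alpha(2r)-c_\alpha(r)|\le6\tau r^{3-|\alpha|}\quad\text{for all }\alpha.\tag{6}$$

*Moreover, for every $r>0$,*

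$$|c_{111}(r)|\,r^3\le\sum_{\alpha\in\{0,2\}^3}c_\alpha(r)\,r^{|\alpha|}-\inf f.\tag{7}$$

*Proof:* Let $\Theta_-$ and $\Theta_+$ be the third differences of a univariate function $\omega$ on $\{-2r,-r,0,r\}$ and on $\{-r,0,r,2r\}$. Direct expansion gives

$$(A^0_{2r}-A^0_r)\omega=0,\qquad(A^1_{2r}-A^1_r)\omega=\frac{\Theta_++\Theta_-}{4r},\qquad(A^2_{2r}-A^2_r)\omega=\frac{\Theta_+-\Theta_-}{8r^2}.$$

On the grid lines of a regular scale, these quantities are at most $\frac12\tau r^{3-j}$ in modulus. Replace the three factors of $c_\alpha(r)$ by those of $c_\alpha(2r)$, one at a time. Each replacement changes the value by at most $2\cdot2\cdot\frac12\tau r^{3-|\alpha|}$. This proves (6).

For (7), choose $\sigma\in\{\pm1\}$ with $\sigma c_{111}(r)=-|c_{111}(r)|$. Average the interpolant over the four points $re$ with $e\in\{\pm1\}^3$ and $e_1e_2e_3=\sigma$. The average of $e^\alpha$ is $1$ if $\alpha\in\{0,2\}^3$, is $\sigma$ if $\alpha=(1,1,1)$, and is $0$ otherwise. The result is an average of values of $f$, so it is at least $\inf f$. ∎

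**Lemma 2.2.** *Let $0<h\le R\le R'$, where $R/h$ and $R'/R$ are powers of two. Assume that the scales $h,2h,\dots,R'/2$ are regular, that $f(y)-\inf f\le\tau R^3$, and that, for $\alpha\in\{0,2\}^3$,*

$$c_\alpha(h)\le\tau R\ \text{ if }|\alpha|=2,\qquad|c_\alpha(R')|\le\tau R^{3-|\alpha|}\ \text{ if }|\alpha|\ge4.\tag{8}$$

*Then*

$$|c_{111}(h)|\le\tau\,\big(74+6\log(R/h)\big).$$

*Proof:* For the three indices with $|\alpha|=2$, summing (6) over the scales from $h$ to $R/2$ gives $c_\alpha(R)\le7\tau R$. For the four indices with $|\alpha|\ge4$, summing from $R$ to $R'/2$ gives $|c_\alpha(R)|\le13\tau R^{3-|\alpha|}$. Since $c_{000}(R)=f(y)$, (7) yields $|c_{111}(R)|\le(1+21+52)\tau$. Finally, by (6), $c_{111}$ changes by at most $6\tau$ at each of the $\log(R/h)$ doublings between $h$ and $R$. ∎

**Theorem 2.1.** *Let $\mathcal A=-\mathcal A$ be a nonempty compact set on which $\varphi\le\tau$, and let $K=\operatorname{conv}\mathcal A$. Let $x\in\mathbb R^n$ and $R\ge1$ be such that*

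$$f(y)-\inf f\le\tau R^3\quad\text{and}\quad a^TH(y)a\le\tau R\qquad\text{for all }y\in x+K,\ a\in\mathcal A.$$

*Then, for all $u,v\in K$, $0<d\le1$, and $s\in dK$,*

$$|u^T(H(x+s)-H(x))v|\le C\,\tau\,d\,\log(2nR/d).$$

*Proof:* By bilinearity, we may assume that $u,v\in\mathcal A$. By Carathéodory's theorem, $s=\sum_i\lambda_ib_i$ with at most $n+1$ terms, where $b_i\in\mathcal A$, $\lambda_i>0$, and $\sum_i\lambda_i=d$. The partial sums define a polygonal path from $x$ to $x+s$ that lies in $x+K$.

Consider the $i$-th segment. Let $y$ be its midpoint, let $h=\lambda_i/2$, and take $(a_1,a_2,a_3)=(u,v,b_i)$. All scales are regular, at every base point. For $|\alpha|=2$, (5) gives $c_\alpha(r)\to c^0_\alpha$ as $r\to0$. Summing (6) over the scales $h/2,h/4,\dots$, we obtain

$$|c_\alpha(h)-c^0_\alpha|\le6\tau h\quad\text{for }|\alpha|=2.\tag{9}$$

In particular, $c_{200}(h)$, $c_{020}(h)$, and $c_{002}(h)$ are at most $4\tau R$. For $|\alpha|\ge4$, (5) gives $c_\alpha(r)\to0$ as $r\to\infty$. Therefore Lemma 2.2 applies with $R$ replaced by a suitable number in $[4R,8R)$ and with $R'$ large enough. It gives $|c_{111}(h)|\le C\tau\log(4R/\lambda_i)$.

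Now $2h\,c_{111}(h)$ is the difference between the coefficients $c_{110}(h)$ at the base points $y+hb_i$ and $y-hb_i$. By (9), these coefficients are within $6\tau h$ of $u^TH(y\pm hb_i)v$. Thus $u^THv$ changes by at most $C\tau\lambda_i\log(4R/\lambda_i)$ between the ends of the segment. By concavity of the logarithm,

$$\sum_i\lambda_i\log(4R/\lambda_i)\le d\log\big(4(n+1)R/d\big),$$

and the result follows. ∎

## 3. Minimization algorithm and its subproblem

The algorithm maintains a compact symmetric set $\mathcal A$ of directions and a compact, convex, symmetric trust region $U$ such that

$$\mathcal A\subset\{a:|a|\le\Lambda\}\quad\text{and}\quad\mathcal A\subset U\subset\rho\operatorname{conv}\mathcal A,\tag{10}$$

where $\rho\in[1,\sqrt n]$ is fixed. It acts as if $\varphi\le\tau$ on $\mathcal A$, where

$$\tau=\frac{\delta}{C_0\,\rho^3\log\Lambda}\tag{11}$$

and $C_0\ge1$ is the absolute constant of Lemma 4.1. A *witness* against this hypothesis is a triple $(y,r,a)$ with $a\in\mathcal A$, $r>0$, and

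$$|\Theta(y,ra)|>\tau r^3.\tag{12}$$

By (4), a witness proves that $\varphi(a)>\tau$.

**Algorithm 3.1.** Let $x^0$, $\delta>0$, $\Lambda$, and sets $\mathcal A$ and $U$ satisfying (10) be given. Set $x\leftarrow x^0$.

**Step 1.** Let $q(s)=g(x)^Ts+\frac12s^TH(x)s$. Compute $s\in U$ such that either

$$q(s)\le-2\delta\tag{13}$$

or

$$|(g(x)+H(x)s)^Tu|\le4\delta\quad\text{and}\quad u^TH(x)u\ge-4\delta\qquad\text{for all }u\in U.\tag{14}$$

In the first case go to Step 2, and in the second case go to Step 3.

**Step 2.** If $f(x+s)\le f(x)-\delta$, set $x\leftarrow x+s$ and go to Step 1. Otherwise, go to Step 4.

**Step 3.** If, for all $a,b\in\mathcal A$,

$$|a^T(g(x+s)-g(x)-H(x)s)|\le\delta/\rho\quad\text{and}\quad|a^T(H(x+s)-H(x))b|\le\delta/\rho^2,\tag{15}$$

stop and return $\bar x=x+s$. Otherwise, go to Step 4.

**Step 4.** Find a witness by the search of Lemma 4.1. Use it to update $\mathcal A$ and $U$, preserving (10), and go to Step 1.

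Steps 1–3 are a version of the known fixed-radius counterpart of cubic regularization; see [14] and the references therein. The new ingredient is Step 4. The next two propositions show how to carry out Step 1. In them, we omit the argument $x$.

**Proposition 3.1.** *A global minimizer $s$ of $q$ on $U$ satisfies (13) or (14).*

*Proof:* Assume that $q(s)>-2\delta$. For $u\in U$, we have $u^THu=q(u)+q(-u)>-4\delta$. Since $q(s)\le q(-s)$, we have $g^Ts\le0$. First-order optimality on the symmetric convex set $U$ then gives

$$\max_{u\in U}|(g+Hs)^Tu|=-(g+Hs)^Ts=g^Ts-2q(s)<4\delta.\qquad∎$$

**Proposition 3.2.** *Let $U=\{s:s^TBs\le4\delta\}$, where $B$ is positive definite. Then Step 1 requires one Mixed Factorization $H+B=MDM^T$ and at most two solves with $M$ or $M^T$.*

*Proof:* Suppose that $D_{ii}\le0$ for some $i$. Let $s$ be a multiple of $M^{-T}e_i$ on the boundary of $U$ with $g^Ts\le0$. Then $s^THs\le-s^TBs=-4\delta$, and (13) holds.

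Otherwise, $H+B$ is positive definite. Let $p=-(H+B)^{-1}g$. If $p\notin U$, take $s=tp$ on the boundary of $U$, with $0<t<1$. Then

$$q(s)=-(t-t^2/2)\,p^T(H+B)p-\tfrac12s^TBs\le-2\delta.$$

If $p\in U$, take $s=p$. For $u\in U$, we have $|(g+Hs)^Tu|=|s^TBu|\le4\delta$ and $u^THu\ge-u^TBu\ge-4\delta$. ∎

Any Mixed Factorization may be used here, including the one of [2] based on the Bunch–Parlett–Kaufman decomposition, for which a solve costs $O(n^2)$ operations.

## 4. Convergence and complexity

**Assumption A1.** *We have $\Lambda\ge\max\{2,n\}$, and the quantities $\Delta$, $|g(x^0)|$, $|H(x^0)|$, and $L_E$ are at most $\Lambda\delta$.*

The following lemma is the constructive form of Theorem 2.1. It traces the failure of a step, which may combine many directions, to one direction of $\mathcal A$.

**Lemma 4.1.** *Suppose that Assumption A1 holds and that $C_0$ is a sufficiently large absolute constant. Whenever Step 4 is reached, a witness with $r\le\Lambda^{O(1)}$ can be found with $O(\log\Lambda)$ evaluations.*

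*Proof:* Dividing $f$ by $\delta$, we may assume that $\delta=1$. At most $\Lambda$ steps are ever accepted, and each has length at most $\rho\Lambda\le\Lambda^2$. Hence $x+\rho\operatorname{conv}\mathcal A$ lies within distance $2\Lambda^3$ of $x^0$. On that ball, $f-\inf f$ and $|H|$ are at most $\Lambda^{O(1)}$. The search has three stages.

*Stage 1: a large change of the Hessian.* Let $E(t)=H(x+ts)-H(x)$. We find $t\in[0,1]$ and $a,b\in\mathcal A$ such that

$$a^TE(t)\,b\ge1/(2\rho^2).\tag{16}$$

We use the following form of bisection. Suppose that $\omega(0)=0$, that $\omega(t_0)\ge\beta\ge1/\Lambda$ at a known $t_0\in(0,1]$, and that $\omega'$ has Lipschitz constant $\Lambda^{O(1)}$. Halve $[0,t_0]$ repeatedly, keeping the half with the larger increment. The mean slope remains at least $\beta$. After $O(\log\Lambda)$ halvings, $\omega'\ge3\beta/4$ on the whole remaining interval.

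If the test of Step 2 failed, then $\omega(t)=f(x+ts)-f(x)-q(ts)$ satisfies $\omega(1)>1$ and $\omega(0)=\omega'(0)=0$. Applying bisection to $\omega$ and then to $\omega'$, we find $t$ with $\omega''(t)=s^TE(t)s\ge9/16$. Since $s\in\rho\operatorname{conv}\mathcal A$, (16) holds for some $a,b\in\mathcal A$.

If the first inequality of (15) failed for $a$, choose the sign of $a$ so that $\omega(t)=a^T(g(x+ts)-g(x)-tH(x)s)$ satisfies $\omega(1)>1/\rho$. Bisection gives $t$ with $a^TE(t)s\ge3/(4\rho)$, and (16) holds for some $b\in\mathcal A$.

If the second inequality of (15) failed, (16) holds with $t=1$, after a change of sign if necessary.

*Stage 2: a large mixed difference.* Write $ts=\sum_{i=1}^{n+1}\lambda_ib_i$ with $b_i\in\mathcal A$, $\lambda_i\ge0$, and $\sum_i\lambda_i\le\rho$. For a small $h>0$, round each $\lambda_i$ down to a multiple of $2h$. This defines a path $z_0=x,z_1,\dots,z_m$ in $x+\rho\operatorname{conv}\mathcal A$ with

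$$z_{j+1}-z_j\in2h\mathcal A,\qquad m\le\rho/(2h),\qquad|z_m-x-ts|\le2h(n+1)\Lambda.$$

Let

$$p(z)=\frac1{4h^2}\sum_{e\in\{\pm1\}^2}e_1e_2\,f(z+he_1a+he_2b).$$

By (5), $|p(z)-a^TH(z)b|\le36\Lambda^4h$. We can therefore fix $h=\Lambda^{-C}$, with $C$ independent of $C_0$, so that (16) implies $p(z_m)-p(z_0)\ge1/(4\rho^2)$.

Perform a binary search on the index, always keeping the part of the path with the larger mean increment. With $O(\log\Lambda)$ evaluations, it finds $j$ such that

$$p(z_{j+1})-p(z_j)\ge\frac1{4\rho^2m}\ge\frac h{2\rho^3}.$$

Let $y=(z_j+z_{j+1})/2$ and $(a_1,a_2,a_3)=(a,\,b,\,(z_{j+1}-z_j)/(2h))$. In the notation of Section 2,

$$c_{111}(h)\ge1/(4\rho^3).\tag{17}$$

*Stage 3: a large pure difference.* By (5) and the bounds at the beginning of the proof, we can choose $R$ and $R'$, both at most $\Lambda^{O(1)}/\tau^2$, such that $R/h$ and $R'/R$ are powers of two, $f(y)-\inf f\le\tau R^3$, and (8) holds. If all the scales $h,2h,\dots,R'/2$ were regular, Lemma 2.2 and (11) would give

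$$|c_{111}(h)|\le\frac{C(\log\Lambda+\log C_0)}{C_0\,\rho^3\log\Lambda},$$

with $C$ independent of $C_0$. For $C_0$ large enough, this contradicts (17). So one of these $O(\log\Lambda)$ scales is not regular. Testing all of them produces a third difference along $a_1$, $a_2$, or $a_3$ that satisfies (12). ∎

**Lemma 4.2.** *Algorithm 3.1 accepts at most $\Delta/\delta$ steps. Suppose that it stops with a trust region $U$ that contains $\{a:L\|a\|^3\le\tau_0\}$, for some norm and some $L,\tau_0>0$. Then $\bar x$ satisfies (2) with $\theta=5(\delta/\tau_0)^{1/3}$.*

*Proof:* Each accepted step reduces $f$ by at least $\delta$. At termination, (10), (14), and (15) give $|g(\bar x)^Tu|\le5\delta$ and $u^TH(\bar x)u\ge-5\delta$ for all $u\in U$. Apply these inequalities to the vectors with $\|u\|=(\tau_0/L)^{1/3}$. ∎

We now specify $\mathcal A$ and $U$ in three ways. The first uses the truncated intrinsic norm, which is assumed to be known.

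**Theorem 4.1.** *Suppose that Assumption A1 holds. Let $\rho=1$, $\mathcal A=\{a:|a|\le\Lambda,\ \varphi(a)\le\tau\}$, and $U=\operatorname{conv}\mathcal A$. Then Algorithm 3.1 stops after at most $\Delta/\delta+2$ evaluations, and $\bar x$ satisfies (2) for every admissible pair, with $\theta=O(\log^{1/3}\Lambda)$.*

*Proof:* By (4), no witness exists. By Lemma 4.1, Step 4 is never reached. Let $(\|\cdot\|,L)$ be admissible and let $L\|a\|^3\le\tau$. Then $\varphi(a)\le\tau$, and $|a|\le\Lambda$ follows from (3) and $\tau\le\delta$. Hence $a\in U$, and Lemma 4.2 applies with $\tau_0=\tau$. ∎

The second choice learns the scales of the variables.

**Diagonal rule.** Let $\rho=\sqrt n$ and

$$\mathcal A=\{\pm w_1e_1,\dots,\pm w_ne_n\},\qquad U=\Big\{s:\sum_is_i^2/w_i^2\le1\Big\}.$$

Initially, $w_i=\Lambda$ for all $i$. When Step 4 finds a witness with $a=\pm w_ie_i$, halve $w_i$.

**Theorem 4.2.** *Suppose that Assumption A1 holds. With the diagonal rule, Algorithm 3.1 stops after at most $\Delta/\delta+O(n\log\Lambda)$ iterations and $\Delta/\delta+O(n\log^2\Lambda)$ evaluations. Each iteration requires one Mixed Factorization, at most two solves, and $O(n^2\log\Lambda)$ other operations.*

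*The point $\bar x$ satisfies (2) with $\theta=O(\sqrt n\log^{1/3}\Lambda)$ for every admissible pair with $\|s\|=|Ws|$, where $W$ is a positive diagonal matrix. More generally, (2) holds with the same $\theta$, with $L=1$, and with $\|s\|^2=\sum_iL_i^{2/3}s_i^2$, for any numbers $L_i\ge\max\{\varphi(e_i),\delta/\Lambda^3\}$.*

*Proof:* Condition (10) holds by the Cauchy–Schwarz inequality. The width $w_i$ is halved only when $\varphi(e_i)w_i^3>\tau$. Since $\varphi(e_i)\le\Lambda\delta$, this happens $O(\log\Lambda)$ times for each $i$. The bounds on iterations and evaluations now follow from Lemmas 4.1 and 4.2.

Step 1 is carried out by Proposition 3.2. The test (15) and the choice of $a$ and $b$ in (16) amount to scanning the entries of a vector and a matrix. In Stage 2 of the search, the decomposition of $ts$ is given by its coordinates, and each required point $z_j$ is formed in $O(n)$ operations. This proves the statement on the work per iteration.

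Because $L_i\ge\delta/\Lambda^3$, the inequality $w_i\ge\frac12(\tau/L_i)^{1/3}$ holds initially. Because $L_i\ge\varphi(e_i)$, it is preserved by every halving. Thus $U$ contains $\{a:\|a\|^3\le\tau/8\}$ for the norm defined by the $L_i$, and Lemma 4.2 applies with $\tau_0=\tau/8$. For an admissible pair with $\|s\|=|Ws|$, take $L_i=LW_{ii}^3$. ∎

The last statement of Theorem 4.2 involves only the Lipschitz constants of the $n$ pure second derivatives along their own axes. The mixed third derivatives enter only through $\log\Lambda$.

For arbitrary norms there are infinitely many directions, so a witness must be turned into information about all of them. We extract this information from the third derivative near the witness.

**Assumption A2.** *The third derivative $D^3f$ exists and is Lipschitz-continuous in the Euclidean norm, with constant at most $\Lambda\delta$.*

Let $\mathcal S$ be the space of symmetric tensors of order three, with the Frobenius inner product. Its dimension is $N=\binom{n+2}3\le n^3$. Write $\hat a=a\otimes a\otimes a$, so that $\langle\hat a,\hat a\rangle=|a|^6$. Take $\rho=1$ and define

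$$\tau_0=\frac{\tau}{8\sqrt N},\qquad\gamma=\frac{\tau_0}{\Lambda^3}.$$

**Lemma 4.3.** *Suppose that Assumptions A1 and A2 hold. From a witness $(y,r,a)$ given by Lemma 4.1 one can compute, with $O(n+\log\Lambda)$ evaluations, a tensor $T\in\mathcal S$ of Frobenius norm at most $\Lambda^3\delta$ such that*

$$|\langle T,\hat a\rangle|\ge2\sqrt N\,\tau_0\quad\text{and}\quad|\langle T,\hat u\rangle|\le\max\{\varphi(u),\gamma|u|^3\}\ \text{ for all }u.\tag{18}$$

*Proof:* We have the identity

$$\Theta(y,ra)=\sum_{j=0}^3\binom3j\,\Theta\big(y+jra/2,\ ra/2\big).$$

Its weights add up to 8, so one of the four differences on the right gives a witness of scale $r/2$. After $O(\log\Lambda)$ such halvings, we may assume that $3r\Lambda^5\delta\le\tau/4$.

The quotient $\Theta(y,ra)/r^3$ is an average of $\langle D^3f,\hat a\rangle$ over the segment from $y$ to $y+3ra$. By Assumption A2, it follows that $|\langle D^3f(y),\hat a\rangle|\ge3\tau/4$.

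Take forward differences of $H$ at $y$ along the $n$ coordinate axes, with step $\gamma/(n^{3/2}\Lambda\delta)$, and symmetrize the resulting tensor. This gives $\widetilde T\in\mathcal S$ within Frobenius distance $\gamma$ of $D^3f(y)$. Let $T=\widetilde T/2$. Then

$$|\langle T,\hat a\rangle|\ge\tfrac12\big(3\tau/4-\gamma\Lambda^3\big)\ge\tau/4=2\sqrt N\,\tau_0,$$

and $|\langle T,\hat u\rangle|\le\frac12(\varphi(u)+\gamma|u|^3)$ for all $u$. The Frobenius norm of $T$ is at most $\frac12(n^{3/2}\Lambda\delta+\gamma)\le\Lambda^3\delta$. ∎

**General rule.** Let $\rho=1$. Maintain a positive definite operator $\Gamma$ on $\mathcal S$, initially $\gamma^2I$, and let

$$\mathcal A=\{a:|a|\le\Lambda,\ \langle\hat a,\Gamma\hat a\rangle\le\tau_0^2\},\qquad U=\operatorname{conv}\mathcal A.$$

When Step 4 finds a witness, compute $T$ by Lemma 4.3 and set

$$\Gamma\leftarrow\Big(1-\frac1{2N}\Big)\Gamma+\frac1{2N}\,T\langle T,\cdot\rangle.\tag{19}$$

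The update (19) and the determinant argument below are those of ellipsoidal rounding [15], applied in the space $\mathcal S$.

**Theorem 4.3.** *Suppose that Assumptions A1 and A2 hold. With the general rule, Algorithm 3.1 stops after at most*

$$\Delta/\delta+O\big(n^3(n+\log\Lambda)\log\Lambda\big)$$

*evaluations. The point $\bar x$ satisfies (2) for every admissible pair $(\|\cdot\|,L)$, with $\theta=O(\sqrt n\,\log^{1/3}\Lambda)$.*

*Proof:* We first bound the number of updates. The direction $a$ of a witness belongs to $\mathcal A$. By (18) and the Cauchy–Schwarz inequality,

$$\langle T,\Gamma^{-1}T\rangle\ge\frac{\langle T,\hat a\rangle^2}{\langle\hat a,\Gamma\hat a\rangle}\ge4N.$$

Hence (19) multiplies $\det\Gamma$ by

$$\Big(1-\frac1{2N}\Big)^N\Big(1+\frac{\langle T,\Gamma^{-1}T\rangle}{2N-1}\Big)\ge\frac32.$$

At all times, $\Gamma$ is a convex combination of $\gamma^2I$ and operators $T\langle T,\cdot\rangle$. Its eigenvalues are therefore at most $(\Lambda^3\delta)^2$. Since $\delta/\gamma\le\Lambda^{O(1)}$, there are $O(N\log\Lambda)$ updates. Lemmas 4.1–4.3 now give the bound on evaluations.

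The same convex combination and (18) show that, at all times,

$$\langle\hat u,\Gamma\hat u\rangle^{1/2}\le\max\{\varphi(u),\gamma|u|^3\}\quad\text{for all }u.\tag{20}$$

Let $(\|\cdot\|,L)$ be admissible and let $L\|u\|^3\le\tau_0$. Then $\varphi(u)\le\tau_0$. By (3), $|u|\le\Lambda$, so $\gamma|u|^3\le\tau_0$. By (20), $u\in\mathcal A\subset U$. Lemma 4.2 gives (2) with

$$\theta=5\big(8C_0\sqrt N\log\Lambda\big)^{1/3}=O(\sqrt n\,\log^{1/3}\Lambda).\qquad∎$$

The inputs $x^0$, $\delta$, and $\Lambda$ do not single out any admissible norm, and the tolerance $\delta$ is measured in the units of $f$. Any consequence of (2) may therefore be optimized over the norm after the run. For example, suppose that $f$ is gradient-dominated in the sense of [20], that is, $f-\inf f\le\mu\|g\|_*^p$, for some admissible pair. Then $f(\bar x)-\inf f\le\mu(\theta L^{1/3}\delta^{2/3})^p$, even if that pair is unknown.

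## 5. Examples and a lower bound

**Example 5.1.** Theorem 2.1 has no counterpart for functions that are unbounded below. For $f(x)=x_1x_2x_3$, the function $\varphi$ vanishes on the three axes, but the Hessian is not constant.

**Example 5.2.** The factor $\log R$ in Theorem 2.1 cannot be removed. For $m\ge2$, let $\eta:[0,\infty)\to[0,m]$ be smooth, with $\eta(t)=m-t$ on $[0,m-1]$, $\eta=0$ on $[m,\infty)$, and its first three derivatives bounded by an absolute constant. Define

$$f(x)=x_1^2x_2\;\eta\big(\tfrac12\ln(1+|x|^2)\big),\qquad x\in\mathbb R^2.$$

In a third derivative along an axis, at least one differentiation falls on the last factor. The derivatives of that factor of order $k=1,2,3$ are $O((1+|x|)^{-k})$, so $\varphi(e_1)$ and $\varphi(e_2)$ are $O(1)$. Also, $\inf f\ge-me^{3m}$. The hypotheses of Theorem 2.1 thus hold at $x=0$ with $\mathcal A=\{\pm e_1,\pm e_2\}$, a constant $\tau$, and $\log R=O(m)$. On the other hand, $H_{11}(e_2)-H_{11}(0)=2m-\ln2$.

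We now show that the cost in Theorem 4.1 cannot be matched by a deterministic method when the norm is unknown. The construction is the classical resisting oracle [18], smoothed as in [1].

**Theorem 5.1.** *Let $n\ge2$, and consider a deterministic method that starts at $x^0=0$ and may evaluate derivatives of all orders. There exist a smooth function $f$ and a pair $(\|\cdot\|,L)$, with $L=O(1)$ and $\Delta\le3$, such that $\|g\|_*\ge1$ at each of the first $\lfloor n/2\rfloor$ points evaluated by the method. Assumptions A1 and A2 hold, and the pair is admissible, with $\delta=1$ and a number $\Lambda=n^{O(1)}$ that depends only on $n$.*

*Proof:* Let $k=\lfloor n/2\rfloor$. Let $\zeta$ be an even smooth probability density supported in $\{|x|<1/(4k)\}$, obtained as a product of rescaled univariate densities. Let $\chi$ be a fixed smooth convex function that is constant on $(-\infty,-3]$ and has slope one on $[-2,\infty)$.

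When the method requests its $t$-th point $y_t$, choose a unit vector $a_t$ orthogonal to $a_1,\dots,a_{t-1}$ and $y_1,\dots,y_{t-1}$, with $a_t^Ty_t\ge0$. Answer with the derivatives of $\chi\circ G_t$, where

$$G_t=\zeta*P_t,\qquad P_t(x)=\max_{j\le t}\,(a_j^Tx-j/k).$$

Finally, set $G=G_k$ and $f=\chi\circ G$.

If $|x-y_t|<1/(2k)$ and $j>t$, then $a_j^Tx-j/k<a_t^Tx-t/k$. Thus $G=G_t$ near $y_t$, and all the answers agree with $f$. Since $G(0)\le0$, we have $\Delta\le3$.

Let $v=\sum_ja_j$. Then $G(x+\lambda v)=G(x)+\lambda$ for all $x$ and $\lambda$. By Jensen's inequality, $G(y_t)\ge-1$, and therefore $g(y_t)^Tv=1$.

The derivatives of $G$ of orders one to four are bounded by a number $Q=n^{O(1)}$, with $Q\ge1$. For $s=\lambda v+s'$ with $s'\perp v$, define $\|s\|=|\lambda|+Q|s'|$. In this norm, the first three derivatives of $G$ are bounded by one. By the chain rule, (1) holds with an absolute constant $L\ge1$. Since $\|v\|=1$, we have $\|g(y_t)\|_*\ge1$. The last statement follows from the derivative bounds and from $\|s\|\ge|s|/\sqrt n$. ∎

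## 6. Conclusions

A function that is bounded below and has a globally Lipschitz Hessian determines a trust region that is optimal up to a logarithmic factor. It is the convex hull of the directions along which the function is smooth. The proof also provides a search that attributes a rejected step to one direction with $O(\log\Lambda)$ evaluations. With this search, the $\varepsilon^{-3/2}$ bound holds in all admissible norms at once, at the price of a factor $n^{3/4}\sqrt{\log\Lambda}$ and an additive term. For diagonal scalings, the method retains the single factorization per iteration of [2].

The results have limitations. The search evaluates $f$ far from the iterates, so the hypotheses are needed on all of $\mathbb R^n$. It also uses very small differences, and we have neither analyzed rounding errors nor performed numerical experiments. Theorem 4.3 bounds evaluations only, since the general rule requires global optimization over a set defined by a polynomial of degree six.

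Three questions remain open: whether arbitrary norms can be handled with polynomial work per iteration, whether Assumption A2 can be dropped, and whether the factor $n^{3/4}$ can be removed from the leading term. Theorem 5.1 shows that the dimension must appear in a deterministic bound, but it allows that dependence to be purely additive.
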